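# A Sharp Threshold in the Number of Basis Functions for Policy Iteration with Linear Greedy-Policy Value Functions in Continuous State and Action Spaces

Claude

*Autonomous unpublished manuscript*

Abstract— **We bound the worst-case number of updates that exact policy iteration needs to halve its error in a discounted Markov decision process with compact state and action spaces and continuous data. We assume that the optimal value function and the value function of every greedy policy are spanned by $F$ basis functions, one of them constant, and that optimal actions are unique. With $H=1/(1-\gamma)$, the contraction argument gives $O(H)$ updates. This order is attained if and only if $F\ge5$. The worst case is polylogarithmic for $F=2$, of order $\sqrt H$ up to a logarithm for $F=3$, and $o(H)$ but $\Omega(H/\log^2H)$ for $F=4$. The slow examples have strictly concave contributions and a positive Harris chain for every policy. They remain slow under evaluation errors of size $H^{-3}/16$.**

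## I. INTRODUCTION

Policy iteration is a form of Newton's method, and it is often much faster than its worst-case guarantee. That guarantee is a contraction by the discount factor $\gamma$ at each update, so halving the error may take a number of updates proportional to the horizon $H=1/(1-\gamma)$. The familiar slow examples use more states as $H$ grows. It is therefore natural to expect a better guarantee when the iteration takes place in a space of small, fixed dimension.

Ma and Powell [1] work in such a setting. Their recursive least squares approximate policy iteration (RLSAPI) algorithm handles continuous states and actions by assuming that the post-decision value functions of policies are spanned by finitely many known basis functions. They prove convergence in the mean. Their analysis uses the finite basis only in the inner loop, which evaluates a policy, and treats the outer loop by the contraction argument.

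In this paper, we ask how much the finite basis can improve the outer loop. We impose linearity on the optimal value function and on every policy that is greedy for some parameter vector. This covers all policies that RLSAPI can produce, whatever its estimates. We also count the constant function among the $F$ basis functions and assume that optimal actions are unique. Figure 1 gives the resulting bounds.

| $F$ | Lower bound | Upper bound |
|---|---|---|
| $2$ | – | $O(\log^2H)$ |
| $3$ | $\Omega(\sqrt H)$ | $O(\sqrt H\log H)$ |
| $4$ | $\Omega(H/\log^2H)$ | $O(H/\log^{1/4}H)$ |
| $\ge5$ | $\Omega(H)$ | $O(H)$ (classical) |

Fig. 1. Worst-case number of exact policy updates needed to halve the error under Assumptions 3.1 and 3.2.

Thus the exponent of $H$ is determined for every $F$, and the order of the contraction bound can be improved precisely when $F\le4$. The lower bounds need no unusual basis: the post-decision state is a point of a Euclidean ball, and the basis consists of the constant and the coordinates. They concern policy iteration with exact or accurate evaluation, not all algorithms.

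Section II discusses earlier work, and Section III fixes the model. Sections IV and V prove the lower and upper bounds, respectively. Section VI discusses their scope.

## II. LITERATURE REVIEW

### A. Rates of convergence

The contraction bound is classical [2]. It underlies the analysis of policy iteration with linear approximation in [1], [3], [4]. The connection with Newton's method gives faster local convergence under regularity conditions [5], [6]. For finite problems, [7], [8] bound the number of updates in terms of $H$ and the numbers of states and actions. These counts do not apply to continuous spaces.

### B. Examples of slow convergence

Exponential lower bounds in the number of states are given in [9], for discounted problems in [10], and superpolynomial ones for deterministic problems in [11]. Closest to our question is [12], which shows that the rate $\gamma^n$ is optimal for policy iteration and policy mirror descent, using a number of states that grows with $n$. In these examples the natural basis, the indicators of the states, grows with the number of updates. We know of no published lower bound of order $H$ with a bounded number of basis functions.

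### C. Linear structure and geometric tools

A linear space preserved by the Bellman operator is called Bellman complete [13]. Our slow examples have this property. We pass from it to linearity of greedy-policy values by differentiating in the parameter, as in [14]. The stronger assumption that all policies have linear values is known to force a low-rank structure [15]. Proposition 5.1 is a statement of that kind for greedy policies.

The threshold is a discrete counterpart of one in Sard's theorem. The critical values of a $C^{1,1}$ function on the plane form a null set [17], whereas Whitney's construction [16] shows that this fails in three dimensions. Lemma 4.1 adapts Whitney's idea of joining separated cubes by an arc, and Lemma 5.1 is a finite version of the planar density argument. The device of adding a unit normal to points near a convex surface comes from polytope approximation [18], [19].

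## III. ALGORITHM AND RELATED PRELIMINARIES

### A. Post-decision value functions

The state space $\mathcal S$, action space $\mathcal X$ and post-decision space $\mathcal Y$ are compact subsets of Euclidean spaces. Action $x$ in state $s$ earns $C(s,x)$ and leads to the post-decision state $y=g(s,x)$. The next state has law $K(y,\cdot)$. The functions $C$ and $g$ are continuous, and $K$ is weakly continuous. A policy is a Borel map $\pi:\mathcal S\to\mathcal X$.

*Definition 3.1 (Operators):* For a function $V$ on $\mathcal Y$, let

$$TV(y)=\int K(y,ds)\max_x\{C(s,x)+\gamma V(g(s,x))\},$$

$$P_\pi V(y)=\int K(y,ds)\,V(g(s,\pi(s))),$$

$$T_\pi V(y)=\int K(y,ds)\,C(s,\pi(s))+\gamma P_\pi V(y).$$

A policy is *greedy* for $V$ if it attains the maximum at every $s$.

Both $T$ and $T_\pi$ are monotone $\gamma$-contractions in the sup norm $\|\cdot\|$. Their fixed points are $V^*$ and $V^\pi$. We write $|\cdot|$ for the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

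### B. Assumptions

Let $\mathcal L$ be an $F$-dimensional space of continuous functions on $\mathcal Y$ that contains the constants.

*Assumption 3.1 (Linear values):* $V^*\in\mathcal L$, and $V^\pi\in\mathcal L$ for every policy $\pi$ that is greedy for some element of $\mathcal L$.

*Assumption 3.2 (Unique optimal action):* Exactly one policy, denoted $\pi^*$, is greedy for $V^*$.

Assumption 3.1 is the linearity hypothesis of [1], with the greedy policies as the policy space. It asks nothing of other policies. Likewise, in the linear quadratic experiment of [1], a nonlinear policy need not have a quadratic value function.

### C. Algorithm details

The algorithm starts from a policy $\pi_0$ that is greedy for an element of $\mathcal L$. At iteration $n$ it forms an estimate $\hat V_n\in\mathcal L$ of $V^{\pi_n}$ and takes $\pi_{n+1}$ greedy for $\hat V_n$. RLSAPI obtains the estimate by recursive least squares. Exact policy iteration uses $\hat V_n=V^{\pi_n}$.

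*Definition 3.2 (Halving time):* For a run of exact policy iteration, consider the first $n$ with

$$\|V^{\pi_n}-V^*\|\le\tfrac12\|V^{\pi_0}-V^*\|.$$

Let $I_F(H)$ be its supremum over all runs on all problems with $\gamma=1-1/H$ that satisfy Assumptions 3.1 and 3.2.

The contraction bound gives $I_F(H)\le\lceil H\ln2\rceil$.

## IV. LOWER BOUNDS AND PROOFS

*Theorem 4.1 (Slow policy iteration with an affine basis):* Let $F\ge3$, and let $H$ exceed an absolute constant. There are a problem, an initial policy $\pi_0$ and an integer

$$N=\begin{cases}\Omega(\sqrt H),&F=3,\\ \Omega(H/\log^2H),&F=4,\\ \Omega(H),&F\ge5,\end{cases}$$

with the following properties.

1. $\mathcal X$ and $\mathcal Y$ are the closed unit ball $B\subset\mathbb R^{F-1}$, $\mathcal S=B\times[0,1]$, and $\mathcal L$ consists of the affine functions. The contribution is continuous, takes values in $[-1,0]$, and is strictly concave in the action.
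2. Every $V\in\mathcal L$ has a unique greedy policy, which is continuous. Assumptions 3.1 and 3.2 hold, and $T\mathcal L\subset\mathcal L$.
3. Every policy induces a positive Harris chain on $\mathcal Y$ whose invariant measure has full support.
4. If $\|\hat V_n-V^{\pi_n}\|\le H^{-3}/16$ for all $n<N$, then for all $n<N$,
$$\|V^{\pi_n}-V^*\|>\tfrac23\max\{H,\|V^{\pi_0}-V^*\|\}.$$

By property 3, the basis can be made orthonormal under each invariant measure, as [1] requires. The theorem also gives a bound in the mean, in the format of [1, Theorem 4.2].

*Corollary 4.1 (Slow convergence in the mean):* On this problem, suppose that $\mathbb E\|\hat V_n-V^{\pi_n}\|\le\epsilon_n$ and $\sum_{n<N}\epsilon_n\le H^{-3}/64$. Then $\mathbb E\|\hat V_n-V^*\|\ge H/3$ for all $n<N$.

Indeed, by Markov's inequality the hypothesis of property 4 holds with probability at least $3/4$. On that event, $\|\hat V_n-V^*\|\ge2H/3-H^{-3}/16$.

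To prove the theorem, we first prescribe the slopes of the successive value functions. They will be corners of a convex body, alternating between two nearly opposite sides. We then build a max operator that leads from each corner to the next, and recover the contribution by convex duality.

### A. A path that keeps away from its past

*Lemma 4.1 (Separated path):* Let $k\in\{1,2,3\}$ and let $R$ be large. There are points $z_0,\dots,z_N\in\mathbb R^k$ with $|z_t|\le R$ and $|z_{t+1}-z_t|\le1$ such that

$$|z_t-z_j|^2\ge\sum_{i=j}^{t-1}|z_{i+1}-z_i|^2+\frac{t-j}2\qquad(t-j\ge2).\tag{1}$$

Here $N$ is $\Omega(R)$, $\Omega(R^2/\log^2R)$ and $\Omega(R^2)$ for $k=1,2,3$, respectively.

*Proof:* We construct lattice paths $\Gamma_i$ with unit steps. Each lies in a box and runs from the corner at the origin to the opposite corner. Let $\Gamma_0$ be a single point.

Given $\Gamma_i$, let $e$ be the next coordinate direction in cyclic order, and put $g_i=\lceil2^{i/2}\rceil$. The path $\Gamma_{i+1}$ consists of $\Gamma_i$, a link, and a translate of $\Gamma_i$. The link takes $g_i$ steps in direction $e$, lowers the other coordinates to zero one after another, and takes $g_i$ more steps in direction $e$.

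The side of the box in direction $e$ changes from $D$ to $2D+2g_i$, and the other sides are unchanged. Hence the sides of the $i$th box are

$$O(2^i),\qquad O(i2^{i/2}),\qquad O(2^{i/2})\tag{2}$$

for $k=1,2,3$. In each case the link has length $O((i+1)2^{i/2})$. The length $m_i$ of $\Gamma_i$ therefore satisfies $2^i\le m_i=O(2^i)$ for $i\ge1$. Fix $c_0\in(0,1]$ with $g_i^2\ge c_0m_{i+1}$ for all $i$.

We claim that vertices $u$ steps apart have squared distance at least $c_0u$. For $\Gamma_{i+1}$ there are four cases.

- If both lie in one copy of $\Gamma_i$, use induction.
- If both lie on the link, their squared distance is at least $u$, since the link is monotone in each coordinate.
- If their $e$-coordinates differ by at least $g_i$, use the choice of $c_0$.
- Otherwise one lies in a copy and the other on the straight piece attached to that copy, $u_1$ and $u_2$ steps from the junction. They are on opposite sides of the hyperplane through the junction normal to $e$. Their squared distance is thus at least $c_0u_1+u_2^2\ge c_0u$.

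In particular, the paths are self-avoiding.

Let $X$ parametrize $\Gamma_i$ by arc length, put $J=\lceil16/c_0\rceil$, and set

$$z_t=J\,X\big((t+\tfrac12)/J\big),\qquad0\le t\le N:=Jm_i-1.$$

Suppose that $z_j$ and $z_t$ come from the same edge or from consecutive edges, with directions $e,e'$. These directions are equal or orthogonal. The increments between the two points form a stretch of the sequence $e,\dots,e,(e+e')/2,e',\dots,e'$. Their inner products are nonnegative, and at least $1/2$ for consecutive increments. Expanding the square gives (1), since $t-j-1\ge(t-j)/2$.

Otherwise the two edges are disjoint, so $\Delta=|z_t-z_j|/J\ge1$. Round each point to a nearest endpoint of its edge. The resulting vertices are $u\ge1$ steps apart, where $(t-j)/J\le u+1\le2u$ and $\sqrt{c_0u}\le\Delta+1\le2\Delta$. Hence

$$|z_t-z_j|^2\ge c_0J(t-j)/8\ge2(t-j),$$

which implies (1).

Finally, take the largest $i$ for which (2) guarantees $|z_t|\le R$. Since $N\ge2^i$, the bounds on $N$ follow. ∎

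### B. The slopes of the value functions

Put $k=\min\{F-2,3\}$ and

$$\zeta=2(\gamma^{-3}-1),\qquad\ell=\sqrt{7\zeta}.$$

For large $H$ we have $6/H\le\zeta\le7/H$. Apply Lemma 4.1 with $R=1/(4\ell)$, which is of order $\sqrt H$. This gives the $N$ of the theorem. Lift the path to the unit sphere of $\mathbb R^{F-1}$, padding with zeros if necessary:

$$b_t=\big(\ell z_t,\sqrt{1-\ell^2|z_t|^2}\big),\qquad a_t=(-1)^tb_t.$$

Define $r_0=1$ and

$$\frac{r_t}{r_{t+1}}=\frac2{\gamma^3}+a_t\cdot a_{t+1}=1+\zeta+\tfrac12|b_{t+1}-b_t|^2.\tag{3}$$

Let $q_t=r_ta_t$, and let $Z\subset B$ be the convex hull of $\frac12B$ and $q_0,\dots,q_N$.

*Lemma 4.2 (Each slope is a corner):* We have $3/4\le r_t\le1$, and $|q_t-q_j|\ge2/H$ for $j\ne t$. Moreover,

$$a_t\cdot(q_t-z)\ge|z-q_t|/H\qquad(z\in Z).\tag{4}$$

*Proof:* On the ball of radius $1/4$, the lift to the sphere multiplies squared distances by a factor in $[1,16/15]$. For $t-j\ge2$, inequality (1) therefore gives

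$$|b_t-b_j|^2\ge\sum_{i=j}^{t-1}|b_{i+1}-b_i|^2+\Big(\frac12-\frac1{15}\Big)\ell^2(t-j).$$

The last term is at least $3\zeta(t-j)$. By (3) and $\ln(1+u)\le u$,

$$\tfrac12|b_t-b_j|^2\ge\ln(r_j/r_t)+\zeta.\tag{5}$$

Also $|b_t-b_j|^2\le4/15$. Thus $r_N\ge e^{-2/15}>3/4$, and $b_t\cdot b_j>0$ for all $j,t$.

We next check that $a_t\cdot q_j\le r_t/(1+\zeta)$ for $j\ne t$. For $j>t$ this follows from (3). If $t-j$ is odd, the left side is negative. If $t-j$ is positive and even, (5) gives

$$a_t\cdot q_j=r_j\big(1-\tfrac12|b_t-b_j|^2\big)\le r_te^{-\zeta}\le r_t/(1+\zeta).$$

Consequently $a_t\cdot(q_t-z)\ge2/H$ when $z=q_j$ with $j\ne t$, and also when $z\in\frac12B$. This proves the separation of the $q_t$. Since $|z-q_t|\le2$, it also proves (4) for the points that generate $Z$. The set of $z$ satisfying (4) is convex, so it contains $Z$. ∎

### C. The max operator

*Lemma 4.3 (Convex in the slope, affine in the state):* Let $\tau=H^{-3}/4$ and $\rho(q)=\operatorname{dist}(q,Z)$. There are smooth, convex, 1-Lipschitz functions $M_s$ on $\mathbb R^{F-1}$, indexed by $s\in B$, such that:

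(a) $M_s(q)$ is affine and $\tau$-Lipschitz in $s$;

(b) $M_s(0)=0$, $M_s\ge\rho$, and $M_s(q)-\rho(q)\to0$ as $|q|\to\infty$;

(c) for $t<N$ and $|q-q_t|\le\tau/4$,
$$M_s(q)=\tau+\tfrac12(1-\gamma\,a_{t+1}\cdot s)\;a_t\cdot(q-q_t).\tag{6}$$

*Proof:* For $t<N$ define

$$A_t^\pm(q)=\tau+\frac{1\pm\gamma}2\,a_t\cdot(q-q_t),\qquad\kappa_t^\pm(s)=\frac{1\mp a_{t+1}\cdot s}2.$$

The two weights $\kappa_t^\pm(s)$ are nonnegative and sum to one.

Let $z$ be the point of $Z$ nearest to $q$, and let $\lambda=(1\pm\gamma)/2$. Both $\lambda$ and $1-\lambda$ are at least $1/(2H)$. By (4),

$$\rho(q)-\lambda a_t\cdot(q-q_t)\ge(1-\lambda)|q-z|+\frac\lambda H|z-q_t|\ge\frac{|q-q_t|}{2H^2}.$$

Hence the positive parts $(A_t^\pm-\rho)_+$ are at most $\tau$, and they vanish outside the closed ball $U_t$ of radius $1/(2H)$ about $q_t$. By Lemma 4.2, these balls are disjoint from one another and from $\frac12B$. Set

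$$G_s=\rho+\sum_{t<N}\sum_\pm\kappa_t^\pm(s)\,(A_t^\pm-\rho)_+.$$

Every point has a neighborhood meeting at most one $U_t$. On that neighborhood $G_s$ equals either $\rho$ or

$$\kappa_t^+(s)\max\{\rho,A_t^+\}+\kappa_t^-(s)\max\{\rho,A_t^-\}.$$

So $G_s$ is locally convex, and hence convex. It is 1-Lipschitz because it is convex and bounded above by $|q|+\tau$. It satisfies (a) and vanishes on $\frac12B$. If $|q-q_t|\le\tau/2$, then $A_t^\pm(q)\ge\tau/2\ge\rho(q)$, so $G_s(q)$ equals the right side of (6).

Let $M_s$ be the convolution of $G_s$ with a smooth, even probability density supported in $\frac\tau4B$. Convolution preserves convexity, the Lipschitz bound and (a), and it reproduces affine functions. This gives (c) and $M_s(0)=0$. Jensen's inequality gives $M_s\ge G_s\ge\rho$.

Far from the origin, $G_s=\rho$ and $\nabla\rho(q)=q/|q|+O(1/|q|)$. The oscillation of $\nabla\rho$ on a ball of fixed radius about $q$ thus tends to zero, and so does $M_s(q)-\rho(q)$. ∎

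### D. The decision problem

For $s,x\in B$ define

$$C_0(s,x)=\inf_q\{M_s(q)-x\cdot q\}.$$

Since $M_s$ is convex, differentiable and 1-Lipschitz, Fenchel duality gives

$$\max_{x\in B}\{C_0(s,x)+q\cdot x\}=M_s(q),\tag{7}$$

with the unique maximizer $x=\nabla M_s(q)$.

We check continuity. Let $h_Z(x)=\max_{z\in Z}x\cdot z$. Lemma 4.3(b) gives

$$-1\le-h_Z(x)\le C_0(s,x)\le0.$$

When $|x|=1$ the middle inequality is an equality: take $q=z+\lambda x$, with $z$ attaining $h_Z(x)$, and let $\lambda\to\infty$. The function $C_0(s,\cdot)$ is concave, hence continuous inside $B$. It is upper semicontinuous and touches the continuous minorant $-h_Z$ on the sphere, so it is continuous there too. By (a), $C_0$ is jointly continuous.

The function $C_0(s,\cdot)$ is also strictly concave. If it were affine on a segment, a supergradient at the midpoint, which is interior to $B$, would make the whole segment optimal in (7).

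A state is a pair $(s,e)\in B\times[0,1]$, where $e$ signals a restart. Set

$$g((s,e),x)=(1-e)x+es,\qquad C((s,e),x)=(1-e)C_0(s,x)-e|x|^2.$$

From the post-decision state $y$, the next state is $(y,0)$ with probability $\gamma$. With probability $1-\gamma$ it is $(U,1)$, where $U$ is uniform on $B$.

*Proof of Theorem 4.1:* Property 1 follows from the properties of $C_0$.

Under any policy, the transition law of the post-decision chain dominates $1-\gamma$ times the uniform law. This Doeblin condition makes the chain positive Harris [20, Ch. 16], and the invariant measure inherits the domination. This proves property 3.

Strict concavity makes the greedy action for an affine $V$ unique, and compactness then makes it continuous in the state. Write $V(y)=c+q\cdot y/\gamma$. By (7) and $\mathbb EU=0$,

$$TV(y)=\gamma c+\gamma M_y(q).$$

This is affine in $y$. Also $T0=0$, so $V^*=0$.

If $\pi$ is greedy for $\hat V(y)=\hat c+\hat q\cdot y/\gamma$, then

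$$T_\pi V(y)=\gamma c+\gamma\big[M_y(\hat q)+\nabla M_y(\hat q)\cdot(q-\hat q)\big].\tag{8}$$

This too is affine in $y$. Thus $T_\pi$ preserves $\mathcal L$, and its fixed point lies in $\mathcal L$. Property 2 follows.

For property 4, define

$$V_t(y)=H\Big(\gamma\tau-\frac{r_t}{\gamma^2}\Big)+\frac{q_t\cdot y}\gamma.$$

Suppose that $t<N$, $\|\hat V-V_t\|\le\tau/4=H^{-3}/16$, and $\pi$ is greedy for $\hat V\in\mathcal L$. Then $|\hat q-q_t|\le\tau/4$, so (6) and (8) give

$$T_\pi V(y)=\gamma c+\gamma\tau+\frac\gamma2(1-\gamma\,a_{t+1}\cdot y)\;a_t\cdot(q-q_t).$$

By (3), $a_t\cdot(q_{t+1}-q_t)=-2r_{t+1}/\gamma^3$. Substituting gives $T_\pi V_{t+1}=V_{t+1}$, that is, $V^\pi=V_{t+1}$.

Take $\pi_0$ greedy for $V_0$. By induction, $V^{\pi_n}=V_{n+1}$ for all $n<N$. With $\Lambda=H/\gamma^2+1/\gamma\ge H$,

$$\|V_t-V^*\|=\Lambda r_t-\gamma H\tau\in\big(\tfrac23\Lambda,\Lambda\big]$$

for every $t$, because $3/4\le r_t\le1$. This proves property 4. ∎

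## V. UPPER BOUNDS FOR AT MOST FOUR BASIS FUNCTIONS

We now return to an arbitrary problem satisfying Assumptions 3.1 and 3.2.

*Theorem 5.1 (Faster convergence with few basis functions):* As $H\to\infty$,

$$I_2(H)=O(\log^2H),\qquad I_3(H)=O(\sqrt H\log H),\qquad I_4(H)=O(H/\log^{1/4}H).$$

The proof turns a slow run into a separated sequence on a convex surface of dimension $F-2$.

### A. The space of Bellman residuals

*Proposition 5.1 (Residuals have rank $F$):* For every $V\in\mathcal L$, the residual $\mathcal R(V)=TV-V$ lies in $\mathcal W=(I-\gamma P_{\pi^*})\mathcal L$.

*Proof:* Let $\mathcal X_V(s)$ be the set of greedy actions for $V$ at $s$. Differentiating a maximum over a compact set and using bounded convergence, we obtain the one-sided derivative in a direction $u\in\mathcal L$:

$$\mathcal R'(V;u)(y)=\gamma\int K(y,ds)\max_{x\in\mathcal X_V(s)}u(g(s,x))-u(y).\tag{9}$$

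The sets $\mathcal X_V(s)$ are nonempty and have a closed graph. A compact, continuous discounted problem with actions restricted in this way has an optimal Borel stationary policy $\pi$, whose value satisfies the restricted Bellman equation [21, Ch. 9]. This policy is greedy for $V$, so $u=V^\pi-V\in\mathcal L$. The restricted equation reads

$$V^\pi(y)=TV(y)+\gamma\int K(y,ds)\max_{x\in\mathcal X_V(s)}u(g(s,x)).$$

Comparison with (9) shows that every $V\in\mathcal L$ has a direction $u\in\mathcal L$ such that, for each $y$,

$$\mathcal R(V+tu)(y)=(1-t)\mathcal R(V)(y)+o(t)\qquad(t\downarrow0).\tag{10}$$

At $V^*$, Assumption 3.2 makes (9) equal to $-(I-\gamma P_{\pi^*})u(y)$, which is linear in $u$. Each convex function $V\mapsto\mathcal R(V)(y)$ is therefore differentiable at $V^*$.

Let $\psi$ be a finite linear combination of point evaluations that vanishes on $\mathcal W$, and put $f(V)=\psi(\mathcal R(V))$. Then $f$ is Lipschitz, and $f(V)=o(\|V-V^*\|)$ near $V^*$.

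Choose a finite set $\mathcal Y_0$ with $\max_{\mathcal Y_0}|u|\ge\frac{1+\gamma}2\|u\|$ for all $u\in\mathcal L$. Since $T$ is a contraction,

$$\Phi(V):=\max_{\mathcal Y_0}|\mathcal R(V)|\ge\tfrac{1-\gamma}2\|V-V^*\|.$$

Thus $|f|/\Phi$ is bounded, and it is continuous if given the value zero at $V^*$.

Suppose that $f\not\equiv0$. For small $\epsilon>0$, the function $|f|/\Phi-\epsilon\Phi$ attains a positive maximum at some $V\ne V^*$. In the direction given by (10), the first term has derivative zero and the second has derivative $\epsilon\Phi(V)>0$. This is a contradiction.

Hence every such $\psi$ annihilates $\mathcal R(V)$. Since $\mathcal W$ is finite-dimensional, $\mathcal R(V)\in\mathcal W$. ∎

Note that $\mathcal W$ has dimension $F$ and contains the constants.

### B. Packing ordered points

*Lemma 5.1 (Ordered packing):* Let $0<h\le1/2$. Suppose that points $z_j\in[0,1]^k$ carry distinct integer labels and satisfy $|z_j-z_t|^2\ge h|j-t|$. Their number is at most $1$ for $k=0$, $O(h^{-1/2})$ for $k=1$, and $O\big(h^{-1}\log^{-1/3}(1/h)\big)$ for $k=2$.

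*Proof:* Only $k=2$ with small $h$ needs an argument. Let $b=\lceil\log^{1/3}(1/h)\rceil$, and let $J$ be maximal with $b^J\sqrt h\le1$. Take nested square grids with sides $b^i\sqrt h$, for $0\le i\le J$. The coarsest cells meeting the unit square have total area at most $4$. Call a cell *full* if each of its $b^2$ children contains a point.

Consider a full cell whose children have side $r\ge\sqrt h$. Points in the same child, or in children sharing a side, have labels differing by at most $5r^2/h$. Any two points of the cell are joined by at most $2b$ such steps. The cell therefore contains at most $11br^2/h$ points, which is $11/(bh)$ times its area. Maximal full cells are disjoint, so together they contain at most $44/(bh)$ points.

A cell that is not full has an empty child. The occupied finest cells with no full ancestor thus have total area at most $4(1-b^{-2})^J$. Each has area $h$ and contains at most three points. Since $J/b^2=\Omega(b/\log b)$, these cells also contribute $O(1/(bh))$ points. ∎

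### C. Counting the updates

*Proof of Theorem 5.1:* Fix a run, write $V_j=V^{\pi_j}$, and rescale so that $\|V^*-V_0\|=1$. Let $n$ be its halving time. The $V_j$ increase, and $\xi_j=\mathcal R(V_j)\ge0$. For every policy $\pi$,

$$V^\pi-V_j=(I-\gamma P_\pi)^{-1}(T_\pi V_j-V_j)\le(I-\gamma P_\pi)^{-1}\xi_j,\tag{11}$$

with equality for $\pi=\pi_{j+1}$. In particular, $V_{j+1}-V_j\ge\xi_j$ and $\|\xi_j\|\ge\|V^*-V_j\|/H$.

Choose $F$ points maximizing the absolute determinant of the evaluation matrix of a basis of $\mathcal L$. Let $\nu$ be uniform on them. Cramer's rule gives $\|u\|\le F\nu(u)$ for nonnegative $u\in\mathcal L$. The increments $\delta_j=\nu(V_{j+1}-V_j)$ therefore satisfy

$$\delta_j\ge\frac{\|\xi_j\|}F\ge\frac1{2FH}\quad(j<n),\qquad\sum_{j<n}\delta_j\le1.\tag{12}$$

Define probability measures $\mu_t=H^{-1}\nu(I-\gamma P_{\pi_{t+1}})^{-1}$. By (11),

$$\mu_j(\xi_j)=\frac{\delta_j}H,\qquad\mu_t(\xi_j)\ge\frac{\delta_j+\dots+\delta_t}H\quad(t\ge j).\tag{13}$$

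Sort the indices $j<n$ into classes $\sigma/2<\delta_j\le\sigma$, where $\sigma$ is a power of $1/2$. There are $O(\log H)$ classes. Fix one, keep every tenth member, and relabel the kept members consecutively. Then (12) and (13) give

$$\mu_t(\xi_j)\ge\big(1+5(t-j)\big)\mu_j(\xi_j)\quad(t>j),\qquad\mu_j(\xi_j)\ge\frac{\|\xi_j\|}{FH}.\tag{14}$$

We now read (14) geometrically. Let $d=F-1\le3$, and let $1,w_1,\dots,w_d$ be a basis of $\mathcal W$. The closed convex hull $D$ of $w(\mathcal Y)$ is a convex body in $\mathbb R^d$. By John's theorem, the basis can be chosen so that $B\subset D\subset dB$. By Proposition 5.1, each $\xi_j$ is a nonnegative affine function on $D$. Its value at $x_t=\mu_t(w)\in D$ is $\mu_t(\xi_j)$.

Discard the last kept index. The remaining $\xi_j$ are nonconstant by (14). Rescale each to an affine function $\ell_j\ge0$ on $D$ with gradient $-v_j$, where $|v_j|=1$. Put $h_j=\ell_j(x_j)$. Since $B\subset D\subset dB$, (14) yields

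$$\frac2{FH}\le h_j\le\frac{2d}5.$$

Fix a power $h$ of two, and consider the indices with $h/2<h_j\le h$. For two such indices $j<t$,

$$(v_t-v_j)\cdot(x_t-x_j)=[\ell_j(x_t)-h_j]+[\ell_t(x_j)-h_t]\ge\tfrac52h(t-j)-h\ge h(t-j).$$

The points $z_j=x_j+v_j$ consequently satisfy $|z_t-z_j|^2\ge4h(t-j)$. If $h>1/4$, there are only $O(1)$ of them.

Suppose that $h\le1/4$. Since $\ell_j\ge0$ on $D$ and $\ell_j(z_j)=h_j-1$,

$$1-h\le\operatorname{dist}(z_j,D)\le1.$$

Moving each $z_j$ by at most $h$ places it on $\partial(D+B)$ and leaves squared distances at least $h|t-j|$. The body $D+B$ lies between $2B$ and $4B$. Radial projection from its boundary to the boundary of a centered unit cube is therefore bi-Lipschitz with absolute constants.

Apply Lemma 5.1 on each of the $2d$ faces, and sum over the dyadic values of $h$. The class under consideration has size

$$O(\log H),\qquad O(\sqrt H),\qquad O(H/\log^{1/3}H)$$

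for $F=2,3,4$, respectively. Summing over classes proves the first two bounds.

For $F=4$, only $O(\log\log H)$ classes have $\sigma\le H^{-1}\log H$. By (12), all other classes together have $O(H/\log H)$ members. Thus

$$n=O\big(H\log\log H/\log^{1/3}H\big)=O(H/\log^{1/4}H).\qquad∎$$

## VI. CONCLUSION AND DISCUSSIONS

When greedy policies have linear values and optimal actions are unique, the worst-case halving time of exact policy iteration is of order $H$ if and only if there are at least five basis functions. Under these assumptions, a guarantee for RLSAPI with accurate inner loops cannot improve on that order for $F\ge5$. Strict concavity, continuous greedy policies, Bellman completeness and positive Harris recurrence do not change this.

Two limits of scope should be kept in mind. First, the lower bound concerns policy iteration. In the examples of Section IV, $TV_t$ is constant for $t<N$, so a single value iteration step yields an optimal greedy policy. Second, the examples have linear values for every greedy policy, but we make no such claim for arbitrary policies. Theorem 5.1 applies under that stronger assumption, whereas Theorem 4.1 does not address it.

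The logarithmic gaps for $F\le4$ remain open, as does the question of whether Theorem 5.1 needs unique optimal actions.
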